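# A Sharp Threshold for Diffusion Approximations of Sequential Experimentation with Many Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker experiments adaptively on an unknown parameter, chooses when to stop, and then takes an action. Araman and Caldentey (2021) proposed replacing this problem by a diffusion control problem when observations arrive at a rate of order $k$ and each carries a signal of size $k^{-1/2}$. Their analysis covers two hypotheses and a fixed menu of experiments. We determine how large the problem can be for this replacement to remain valid. With $m$ hypotheses, $A\ge2$ actions and $E$ experiments, the two optimal values agree asymptotically, uniformly over priors, bounded rewards and outcome distributions, if and only if $\min\{m,\log(AE)\}=o(k)$.

In particular, the approximation needs no assumption on the set of hypotheses as long as the numbers of actions and experiments are subexponential in $k$. It then holds even where the two statistical models are not asymptotically equivalent. With $m$ hypotheses the worst-case error is $\sqrt{m/k}$ up to logarithms, however many experiments are available. Beyond the threshold the approximation can fail with only two actions.

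*Keywords:* sequential experimentation, diffusion approximation, optimal stopping, comparison of experiments, high-dimensional approximation

## 1. Introduction

A decision maker (DM) must choose an action whose reward depends on an unknown parameter. Before acting she can run experiments, choosing each in light of earlier outcomes, and she pays for the delay through discounting. On an online platform these experiments are frequent, and any one of them reveals little.

Araman and Caldentey (2021) describe this situation with an index $k$. Observations arrive at rate $k\Lambda$, and their likelihood ratios differ from one by $O(k^{-1/2})$. For two hypotheses and a fixed policy, they show that the belief converges to a diffusion, and they solve the associated control problem. They leave open the extensions to more hypotheses and to richer sets of experiments.

Their application to crowdvoting shows why these extensions involve more than a limit theorem in fixed dimension. A seller with $n$ prototypes has $2^n$ sets to display and $2^n$ assortments to launch. Unless she commits to a parametric choice model, her uncertainty about preferences also has dimension exponential in $n$. All three numbers can far exceed the number of votes she will collect. Does the diffusion problem still give the right value?

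We answer this question with a necessary and sufficient condition (Theorem 1), which combines three results.

1. With $m$ hypotheses, the error is at most $\sqrt{m/k}$ up to logarithms, whatever the numbers of experiments, outcomes and actions (Theorem 2).
2. With an arbitrary set of hypotheses, the error vanishes when the logarithms of the numbers of actions and experiments are $o(k)$ (Theorem 3).
3. If neither condition holds, the error can stay bounded away from zero. Either many actions or many experiments can cause this (Theorem 4).

The main difficulty in the second result is that a policy makes about $k$ choices. Even with two experiments, these choices can encode a number of bits comparable to the sample size, so counting them gives no useful bound. We show that, to any fixed accuracy, the relevant complexity of the whole class of adaptive policies is within a constant factor of that of a single choice.

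## 2. Related Literature

Two lines of work are relevant. The first studies weak-signal limits of adaptive experiments. Besides Araman and Caldentey (2021), it includes the diffusion limits of Kuang and Wager (2024) and Fan and Glynn (2021), and the analysis of optimal bandit risk by Adusumilli (2025). For batched experiments, Hirano and Porter (2023) prove representation theorems and Che and Namkoong (2023) give convergence rates. Krylov (2020) gives rates for related controlled random walks. In these papers the limiting problem has a fixed dimension. Here the hypotheses, experiments and actions may all change with $k$, and the policy may react to every observation.

The second line compares non-adaptive experiments with Gaussian ones (Le Cam 1986, Nussbaum 1996). For a multinomial model with $m$ cells and $k$ observations, Carter (2002) bounds the Le Cam distance by $O(m\log m/\sqrt k)$, and Ouimet (2020) by $O(m/\sqrt k)$. Those bounds are global in the parameter, whereas ours concern weak signals. Equivalence can fail for rich parameter sets (Brown and Zhang 1998). In a different direction, Chernozhukov et al. (2013) approximate maxima of sums with errors that depend only on the logarithm of the dimension. Theorem 3 is a result of that kind for the value of a control problem. To our knowledge, no earlier approximation theorem for fully adaptive experimentation is uniform over all sets of hypotheses.

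The proofs borrow several devices. We use martingale embeddings (Bass 1983, Eldan et al. 2020) and a log-determinant potential familiar from adaptive regression (Lai and Wei 1982). Lemma 1 combines the trace bound for Gaussian smoothing (Abernethy et al. 2014) with a PAC-Bayesian change of measure (Catoni and Giulini 2017). The lower bounds use an embedding of the type introduced by Kashin (1977). For symmetrization, contraction and Gaussian concentration, see Ledoux and Talagrand (1991).

Section 3 sets up the model and Section 4 states the results. Section 5 applies them to crowdvoting, and Section 6 concludes. The longer proofs are in the Appendix.

## 3. Model Description

The unknown parameter $\theta$ lies in a measurable space $\Theta$ and has prior $p$. The DM chooses from a finite set $\mathscr A$ of actions, with measurable rewards $|\mathcal R(a,\theta)|\le1$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

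### 3.1 The Experimentation Process

There is a finite menu $\mathscr E$ of experiments, each with a finite set of outcomes. For $k\ge1$, experiment $\mathcal E$ yields outcome $x$ with probability
$$
Q^k(x,\mathcal E,\theta)=\mathcal Q(x,\mathcal E)\Big(1+\frac{\alpha(x,\mathcal E,\theta)}{\sqrt k}\Big). \tag{1}
$$
Here $\mathcal Q(\cdot,\mathcal E)$ is a positive reference distribution, $\alpha$ is measurable in $\theta$, $|\alpha|\le1$, and $\sum_x\mathcal Q(x,\mathcal E)\alpha(x,\mathcal E,\theta)=0$. Opportunities to experiment arrive as a Poisson process of rate $k\Lambda$.

All bounds below are uniform in $\mathcal Q$ and $\alpha$, so these may depend on $k$. A bound $|\alpha|\le b$ reduces to (1) on replacing $(k,\Lambda)$ by $(k/b^2,b^2\Lambda)$.

### 3.2 The Optimization Problem

A policy selects experiments, a stopping time $\tau$ and a final action $a$. Never stopping earns zero. With discount rate $r>0$, the optimal value is
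$$
\Pi^k(p)=\sup\ \mathbb E\big[e^{-r\tau}\mathcal R(a,\theta)\big].
$$
By the Bellman equation, this is also the value of the discrete-time problem with discount factor $\beta=k\Lambda/(k\Lambda+r)$ per observation. We write $S=\Lambda/r$, so that the effective sample size is $kS$.

### 3.3 Diffusion Formulation

In the diffusion problem, while the DM uses $\mathcal E$ she observes
$$
dY_t(x)=\sqrt{\Lambda\mathcal Q(x,\mathcal E)}\;\alpha(x,\mathcal E,\theta)\,dt+dW_t(x)
$$
for each outcome $x$, where the $W(x)$ are independent Brownian motions. Let $\widetilde\Pi(p)$ be the supremum of the expected discounted reward over policies that observe, switch and stop on an arbitrarily fine dyadic time grid.

With two hypotheses, the belief $\delta_t$ solves $d\delta_t=\tilde\sigma\delta_t(1-\delta_t)\,dW_t$, where $\tilde\sigma^2=\Lambda\sum_x\mathcal Q(x,\mathcal E)(\alpha(x,\mathcal E,\theta_1)-\alpha(x,\mathcal E,\theta_0))^2$. This is the diffusion of Araman and Caldentey (2021, Proposition 2).

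## 4. Asymptotic Approximation

Fix $\Lambda$ and $r$. Let $\mathrm{Err}_k(m,A,E)$ be the supremum of $|\Pi^k(p)-\widetilde\Pi(p)|$ over all instances with at most $m$ hypotheses, $A$ actions and $E$ experiments. We allow $m=\infty$ and do not restrict the number of outcomes.

**Theorem 1 (Threshold).** *For any sequences $m_k\ge2$, $A_k\ge2$ and $E_k\ge1$,*
$$
\mathrm{Err}_k(m_k,A_k,E_k)\to0\quad\Longleftrightarrow\quad \min\{m_k,\ \log(A_kE_k)\}=o(k).
$$

The next three subsections give the bounds that imply this theorem.

### 4.1 Few Hypotheses

Let $d\ge1$ be an integer bounding the dimension of the linear span of the functions $\alpha(x,\mathcal E,\cdot)$ on $\Theta$. We can always take $d\le|\Theta|$.

We first compare two models that proceed in rounds. In the *discrete model*, an experiment yields $x$ with probability $\mathcal Q(x)(1+u(x,\theta))$, where the experiment is suppressed from the notation. In its *Gaussian counterpart*, the same experiment yields independent variables $N(\sqrt{\mathcal Q(x)}\,u(x,\theta),1)$, one for each $x$.

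**Definition 1 (Translator).** A translator from one model to another receives, in each round, the chosen experiment and its outcome in the first model. It immediately returns an outcome of that experiment in the second model. It may use its past and independent randomization, but it knows neither $\theta$ nor the policy.

Its *error after $n$ rounds* is the supremum, over $\theta$ and policies, of the total variation distance between two laws: that of the policy's random seed and first $n$ observations when it is fed by the translator, and the same law when it runs in the second model.

**Proposition 1 (Translation).** *Suppose that $|u|\le\eta\le1$ and that the functions $u(x,\cdot)$, over all experiments, span at most $d$ dimensions. Suppose also that in each experiment the outcomes with $u(x,\cdot)\not\equiv0$ have $\mathcal Q$-probability at most $\gamma$. For each integer $j\ge0$ there are translators in both directions whose error after any number $n$ of rounds is at most*
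$$
C\eta\Big[(j+1)\sqrt{d\,L(\nu)}+\eta\sqrt\nu+\sqrt{(7/8)^j\,\nu}\Big], \tag{2}
$$
*where $\nu=\gamma n$ and $L(\nu)=\log(e+\nu/d)$.*

A policy may use each experiment only once, so we cannot apply a central limit theorem to each experiment separately. The translator instead keeps reserves of unrevealed Gaussian information, shared by all experiments, and draws its outputs from them.

**Theorem 2.** *For every instance and every prior,*
$$
|\Pi^k(p)-\widetilde\Pi(p)|\le C\sqrt{\frac dk}\,\log^{3/2}\Big(e+\frac{kS}{d}\Big)+C\sqrt{\frac Sk}.
$$

### 4.2 Arbitrarily Many Hypotheses

Put $D=1+\log(|\mathscr A||\mathscr E|)$. We will replace the prior by a sample whose size is large relative to $D$ and small relative to $k$. The key is the following geometric fact.

Let $g$ be a standard Gaussian vector in $\mathbb R^q$ and let $|\cdot|$ be the Euclidean norm. For $h\ge1$, let $\mathcal N(h)$ be the set of seminorms $N$ on $\mathbb R^q$ with
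$$
N(v)\le|v|\ \text{ for all }v,\qquad \mathbb E N(g)^2\le h.
$$
The number $h$ plays the role of an effective dimension.

**Lemma 1 (Smoothing).** *Let $N\in\mathcal N(h)$ and $0<\delta\le1$. There are a smooth convex function $f$ and a seminorm $N'\in\mathcal N(4h/\delta^2)$ such that, for all $|y|\le1$ and all $v$,*
$$
\tfrac12N(y)^2\le f(y)\le N(y)+\sqrt2\,\delta,\qquad v^\top\nabla^2f(y)\,v\le N'(v)^2 .
$$

One seminorm controls the curvature at every point of the ball. This is what lets us handle a policy that steers the state adaptively.

Write $\mathcal R^\pi(\theta)$ for the expected discounted reward of policy $\pi$ under $\theta$, in the discrete-time form of problem $k$.

**Proposition 2 (Sampling the prior).** *Let $\hat p$ be the empirical distribution of $q\ge D$ independent draws from $p$. For every $k\ge1$,*
$$
\mathbb E\sup_\pi\Big|\int\mathcal R^\pi\,d(\hat p-p)\Big|\le C\exp\Big(-\frac{c\sqrt{\log(q/D)}}{1+S}\Big).
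$$

Thus a policy that is nearly optimal for the sample is, on average, nearly optimal for $p$. The required sample size is linear in $D$. It does not depend on $\Theta$, on the number of outcomes, or on $k$.

**Theorem 3.** *There are constants $c_S,C_S>0$, depending only on $S$, such that for every instance with $D\le k$ and every prior,*
$$
|\Pi^k(p)-\widetilde\Pi(p)|\le C_S\exp\big(-c_S\sqrt{\log(k/D)}\big).
$$

*Proof.* Proposition 2 bounds $\mathbb E|\Pi^k(\hat p)-\Pi^k(p)|$ uniformly in $k$. Hold $\mathcal Q$ and $\alpha$ fixed and let $k\to\infty$. The menu and outcome sets are finite, so $d$ is finite, and Theorem 2 gives $\Pi^k\to\widetilde\Pi$ uniformly over priors. Hence the same bound holds for $\mathbb E|\widetilde\Pi(\hat p)-\widetilde\Pi(p)|$.

Now return to the given $k$. Restricting $\Theta$ to the sample, Theorem 2 bounds $|\Pi^k(\hat p)-\widetilde\Pi(\hat p)|$ with $d=q$. Take $q=\lceil\sqrt{kD}\rceil$, so that $q/D\ge\sqrt{k/D}$ and $q/k\le2\sqrt{D/k}$, and add the three bounds. $\Box$

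### 4.3 Failure of the Approximation

**Theorem 4.** *Let $n$ be an integer with $1\le n\le c\,k\min\{1,S\}$. There are instances with at most $Cn$ hypotheses of each of the following kinds:*

*(a) one experiment, at most $e^{Cn}$ actions, and $\Pi^k(p)-\widetilde\Pi(p)\ge c\sqrt{n/k}$;*

*(b) two actions, at most $e^{Cn}$ experiments, and $\Pi^k(p)-\widetilde\Pi(p)\ge c\,n/k$.*

In these examples the discrete data concentrate their information on a few random coordinates, while the diffusion spreads it evenly. A DM with enough options can exploit the concentration.

Part (a) shows that, for fixed $S$, Theorem 2 is sharp up to its logarithm. It also shows that accurate translators need not exist when $m$ is of order $k$, although Theorem 3 has no restriction on $m$. The failure in part (b) comes from the freedom to switch experiments: by Theorem 3, the approximation is accurate for each experiment taken alone.

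*Proof of Theorem 1.* For sufficiency, use for each $k$ the better of Theorems 2 and 3. If the condition fails, there are $\varepsilon>0$ and a subsequence on which $m_k\ge\varepsilon k$ and one of $\log A_k$, $\log E_k$ is at least $\varepsilon k$. Apply the corresponding part of Theorem 4 with $n=\lfloor\varepsilon'k\rfloor$, for a small fixed $\varepsilon'>0$. $\Box$

## 5. Illustrative Example: Crowdvoting

A seller has $n$ prototypes. She shows a subset to each voter and eventually launches a subset, so $D\le1+2n\log2$. Let a hypothesis be any choice model whose choice probabilities lie within a factor $1\pm k^{-1/2}$ of a known baseline. No relation is required between the choices made from different display sets.

This class contains the logit model with noisy preferences of Araman and Caldentey (2021, Section 6.2.1), and arbitrary mixtures of such models, whenever $\mu|u_i(\theta)|\le1/4$ in their notation. Its dimension is exponential in $n$. Theorem 3 nevertheless gives the following.

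**Corollary 1.** *Fix $\Lambda/r$. If $n=o(k)$, then $|\Pi^k(p)-\widetilde\Pi(p)|\to0$, uniformly over all priors on these choice models and all launch rewards in $[-1,1]$.*

So it suffices that the effective number of voters be large compared with the number of products.

## 6. Conclusion

The diffusion approximation is uniformly accurate exactly when the effective sample size is large compared with either the number of hypotheses or the logarithm of the number of available decisions.

Two quantitative questions remain open. The rate in Theorem 3 is slower than any power of $D/k$, while our lower bound is $\sqrt{D/k}$. That rate also deteriorates as $\Lambda/r$ grows, and we do not know whether it must. Neither question affects the threshold in Theorem 1.

## Appendix: Proofs

### Proof of Proposition 1

By conditioning on the seed, it suffices to treat deterministic policies. Errors add when translators are composed, because a policy together with a translator is a randomized policy. We may assume $\eta\le1/2$, since otherwise (2) is trivial.

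John's theorem states that a normed space of dimension at most $d$ has a Euclidean norm with $|f|\le\|f\|\le\sqrt d\,|f|$. Apply it to the span of the functions $u(x,\cdot)$ with $\|f\|=\|f\|_\infty/\eta$, and identify $\theta$ with evaluation at $\theta$. We obtain vectors in $\mathbb R^d$ with
$$
u(x,\theta)=\langle s(x),\theta\rangle,\qquad |s(x)|\le1,\qquad|\theta|\le\eta\sqrt d .
$$
Fix $\theta$ and write $u(x)=u(x,\theta)$. Let $\mathsf E$ denote expectation over $x\sim\mathcal Q$ for the current experiment. Then $\mathsf Es=0$, $\mathsf E|s|^2\le\gamma$ and $\mathsf Eu^2\le\gamma\eta^2$.

**Step 1: The reserve.** A translator keeps a vector $U$ and a positive definite matrix $B$. Its *record* consists of the past experiments, discrete inputs, routing decisions, outputs, and the variables $\omega$ drawn below. The record determines $B$. Call the reserve *valid* if $U\sim N(B\theta,B)$ given the record.

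The translator starts with $B=I$ and $U\sim N(0,I)$. Replacing this law by $N(\theta,I)$ costs at most $|\theta|\le\eta\sqrt d$ in total variation. We pay this cost once and analyze a valid initial reserve. Two operations preserve validity.

A *deposit* takes a fresh observation $Y\sim N(F\theta,F)$ and replaces $(U,B)$ by $(U+Y,B+F)$. The matrix $F$ enters the record, but $Y$ does not.

A *withdrawal* is specified by a random element $\omega$ with a base law $P$, a vector $M(\omega)$ and a positive semidefinite matrix $A(\omega)$. We require
$$
\ell:=\operatorname{tr}(B^{-1}A)\le\tfrac12,\qquad \mathbb E_P\,e^{\langle z,M\rangle-z^\top Az/2}=1\quad\text{for all }z\in\mathbb R^d .
$$
Under $P$, let $U'\sim N(0,B-A)$ given $\omega$. The moment generating function shows that $M+U'\sim N(0,B)$. The translator draws $(\omega,U')$ from its conditional law given $M+U'=U$, and keeps $(U',B-A)$ as its reserve. Under $\theta$, the density of $(\omega,U')$ relative to its base law is
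$$
e^{\langle\theta,U\rangle-\theta^\top B\theta/2}
=e^{\langle\theta,M\rangle-\theta^\top A\theta/2}\cdot e^{\langle\theta,U'\rangle-\theta^\top(B-A)\theta/2}. \tag{3}
$$
So the first factor is the density of $\omega$, and the new reserve is valid.

A withdrawal lowers $\log\det B$ by at most $\ell+\ell^2$. A subsequent deposit with $F=vv^\top$ raises it by at least $\log(1+v^\top B^{-1}v)$, where $B$ is the matrix before the withdrawal. In every round we withdraw first.

**Step 2: Three withdrawals.** For an absolute constant $K\ge2$ to be chosen, put
$$
\lambda(x)=s(x)^\top B^{-1}s(x),\qquad w(x)=\big(1-K\eta-K\lambda(x)\big)_+,
$$
$$
\Phi=\mathsf E\min\{1,K\lambda\}^2,\qquad \epsilon^2=\eta^2(\Phi+\gamma\eta^2).
$$
These definitions give
$$
w^2\lambda\le1/K,\qquad \mathsf Ew^4\lambda^2\le\Phi,\qquad \mathsf Eu^4\le\epsilon^2,\qquad\mathsf E(1-w)^2u^2\le 2K^2\epsilon^2 . \tag{4}
$$

*(W1)* For a given $x$, let $\omega$ be standard normal, $M=w(x)s(x)\omega$ and $A=w(x)^2s(x)s(x)^\top$. By (3), the result is $N(w(x)u(x),1)$. Here $\ell=w(x)^2\lambda(x)$.

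*(W2)* Let $(\omega_x)$ be independent standard normals, $M=\sum_x\sqrt{\mathcal Q(x)}w(x)s(x)\omega_x$ and $A=\mathsf Ew^2ss^\top$. The results are independent $N(\sqrt{\mathcal Q(x)}w(x)u(x),1)$. Here $\ell=\mathsf Ew^2\lambda$ and $\ell^2\le\mathsf Ew^4\lambda^2$.

*(W3)* For a given $y\in\mathbb R$, we claim that a withdrawal produces an outcome with probabilities $\mathcal Q(x)(1+yu(x)+R_y(x))$, where
$$
\mathsf ER_y^2\le Ce^{C|y|}\epsilon^2,\qquad
\mathbb E_\theta[\ell+\ell^2]\le e^{2\eta|y|}\big(y^2\,\mathsf Ew^2\lambda+64y^4\,\mathsf Ew^4\lambda^2\big). \tag{5}
$$

To prove this, let $\omega$ be a Brownian path on $[0,1]$ and let the outcome $X\sim\mathcal Q$ be a function of its endpoint. Define the bounded continuous martingale
$$
M_t=y\,\mathbb E_P\big[w(X)s(X)-\mathsf Ews\ \big|\ \omega_{[0,t]}\big],
$$
with matrix quadratic variation $A_t$. Let $\zeta$ be the first time that $\ell_t=\operatorname{tr}(B^{-1}A_t)$ reaches $1/2$, capped at $1$. Use $(M_\zeta,A_\zeta)$. This is a withdrawal because the relevant exponential local martingales are bounded.

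For any bounded continuous vector martingale $V$ starting at zero, with total quadratic variation $[V]$, Itô's formula gives $\mathbb E(|V_1|^2-[V]_1)^2\le\mathbb E|V_1|^4$. Hence $\mathbb E[V]_1^2\le4\mathbb E|V_1|^4$. Taking $V=B^{-1/2}M$, we get
$$
\mathbb E_P\ell_1\le y^2\mathsf Ew^2\lambda,\qquad\mathbb E_P\ell_1^2\le64y^4\mathsf Ew^4\lambda^2 .
$$
Now take $V=\langle\theta,M\rangle$, so that $|V_t|\le2\eta|y|$. The density of $\omega$ is $Z=\exp(V_\zeta-[V]_\zeta/2)\le e^{2\eta|y|}$. This proves the second bound in (5).

For the first bound, $R_y(X)=\mathbb E_P[Z-1-yu(X)\mid X]$, and
$$
Z-1-yu(X)=(Z-1-V_\zeta)+(V_\zeta-V_1)+(V_1-yu(X)).
$$
We bound the second moments of the three terms.

- The first term is at most $e^{2\eta|y|}(V_\zeta^2+[V]_\zeta)/2$ in absolute value. Its second moment is at most $Ce^{4\eta|y|}y^4\mathsf Eu^4$.
- The second is at most $4\eta|y|$ in absolute value and vanishes unless $\ell_1\ge1/2$. By Markov's inequality for $\ell_1^2$, its second moment is at most $Cy^6\eta^2\Phi$.
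- The third is the centered version of $-y(1-w)u$. Its second moment is at most $y^2\mathsf E(1-w)^2u^2$.

Together with (4), these prove (5).

**Step 3: Total error.** Suppose that for some $\varrho\in(0,1]$ a translator has the following two properties in every round, conditionally on its record.

(i) The Kullback–Leibler divergence of its output law from the desired law is at most $C\varrho\epsilon^2$.

(ii) The expected increase of $\log\det B$ is at least
$$
\varrho\,\mathsf E\big[\tfrac12\log(1+2\lambda)-(1+C_0\eta)w^2\lambda-C_0w^4\lambda^2\big],
$$
where $C_0$ is an absolute constant that does not depend on $K$.

Choose $K=2(1+C_0)$. If $w>0$, then $(1+C_0\eta)w^2\le1-K\lambda$. Since $\frac12\log(1+2\lambda)\ge\lambda-\lambda^2$, the bracket is then at least $K\lambda^2/2$. If $w=0$, the bracket equals $\frac12\log(1+2\lambda)$. In both cases it is at least $\min\{1,K\lambda\}^2/(2K)$.

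In each translator below, the deposit in a round has expected trace at most $\gamma$. By concavity,
$$
\frac{\varrho}{2K}\sum_{t\le n}\mathbb E\Phi_t\le\mathbb E\log\det B_n\le d\log\frac{\mathbb E\operatorname{tr}B_n}{d}\le dL(\nu).
$$
The chain rule and convexity of relative entropy now bound the divergence of the whole output sequence by $C\eta^2(dL(\nu)+\varrho\nu\eta^2)$. By Pinsker's inequality, the error, including the cost of initialization, is at most
$$
C\eta\big(\sqrt{dL(\nu)}+\eta\sqrt{\varrho\nu}\big). \tag{6}
$$

**Step 4: From Gaussian to discrete.** Output (W3) with $y=1$. If $(Y_x)$ is the input, deposit $\sum_x\sqrt{\mathcal Q(x)}s(x)Y_x$, for which $F=\mathsf Ess^\top$.

The $\chi^2$ divergence of the output is at most $2\mathsf ER_1^2$, so (i) holds with $\varrho=1$. By concavity of $\log\det$, the deposit gains at least $\mathsf E\log(1+\lambda)\ge\frac12\mathsf E\log(1+2\lambda)$. Then (5) gives (ii), and (6) gives (2).

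**Step 5: From discrete to Gaussian.** A *Gaussian pair* is a pair $(x,y)$ with $x\sim\mathcal Q$ and $y\sim N(2u(x),2)$ given $x$. It can be deposited as $Y=ys(x)$, with $F=2s(x)s(x)^\top$.

For $0\le\rho\le1/2$, define a model $H_\rho$. A round yields a discrete outcome with probability $1-2\rho$, a Gaussian pair with probability $\rho$, and nothing with probability $\rho$. The type is observed. Thus $H_0$ is the discrete model. With $\rho_i=\frac12(7/8)^i$, we compose translators
$$
H_0\to H_{\rho_j}\to H_{\rho_{j-1}}\to\cdots\to H_{\rho_0}\to\text{Gaussian model}.
$$
Each arrow after the first has its own reserve.

*The first arrow.* Draw the type with the correct probabilities. Pass on the input when a discrete outcome is needed. When a pair is needed, draw $x\sim\mathcal Q$ and $y\sim N(0,2)$. The divergence per round is $\rho_j\mathsf Eu^2$, so the error is at most $\eta\sqrt{\rho_j\nu}$.

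*The last arrow.* Output (W2) and deposit every incoming pair. The divergence per round is $\frac12\mathsf E(1-w)^2u^2$. Pairs arrive with probability $1/2$, so (i) and (ii) hold with $\varrho=1$.

*An intermediate arrow $H_{7\rho/8}\to H_\rho$.* Let $\varphi_v$ be the $N(0,v)$ density. Since $\varphi_1(y-1)/\varphi_2(y)\le\sqrt{2e}<4$, there is a probability density $\psi$ with
$$
\varphi_2(y)=\tfrac14\varphi_1(y-1)+\tfrac34\psi(y). \tag{7}
$$
Its second moment is $2$. Deposit every incoming pair, and use independent coins to choose among four outputs. The probabilities listed are unconditional.

| Input | Probability | Output |
|---|---|---|
| Discrete outcome $x$ | $1-2\rho$ | $x$ |
| Discrete outcome $x$ | $\rho/4$ | $(x,1+\omega)$, with $\omega$ from (W1) |
| Pair or nothing | $3\rho/4$ | $(X,y)$, with a fresh $y\sim\psi$ and $X$ from (W3) |
| Pair or nothing | $\rho$ | nothing |

The output types have the correct probabilities, and discrete outputs have the correct law. The pair in the second row has density $\mathcal Q(1+u)\varphi_1(y-1-wu)$, which equals
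$$
\mathcal Q\,\varphi_1(y-1)\big[1+yu-(1-w)u(y-1)+O(u^2e^{C|y|})\big].
$$
The pair in the third row has density $\mathcal Q\,\psi(y)[1+yu+R_y]$. The desired density is
$$
\mathcal Q\,\varphi_2(y)\,e^{yu-u^2}=\mathcal Q\,\varphi_2(y)\big[1+yu+O(u^2e^{C|y|})\big].
$$
By (7), the terms $1+yu$ match. By (4) and (5), the actual and desired densities of an output pair therefore differ by $\mathcal Q\varphi_2(y)J_y(x)$, with $\mathsf EJ_y^2\le Ce^{C|y|}\epsilon^2$. The desired density is at least $\mathcal Q\varphi_2(y)e^{-|y|-1}$. Integrating in $y$ bounds the $\chi^2$ divergence by $C\epsilon^2$. This gives (i) with $\varrho=7\rho/4$.

The deposit gains at least $\frac{7\rho}8\mathsf E\log(1+2\lambda)$ in expectation. By (W1), (5) and the Gaussian tails of $\psi$, the withdrawals lose at most
$$
\Big(\frac\rho4+2\cdot\frac{3\rho}4\Big)\,\mathsf E\big[(1+C_0\eta)w^2\lambda+C_0w^4\lambda^2\big].
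$$
This is (ii) with the same $\varrho$.

Finally, add the errors of all arrows. Since $\sum_i\sqrt{\rho_i}\le C$, the bounds (6) and the error of the first arrow sum to (2). $\Box$

### Proof of Theorem 2

Divide time into slots of dyadic length $\Delta$, with $\gamma=k\Lambda\Delta<1$. In each slot, let the chosen experiment yield an outcome from (1) with probability $\gamma$, and a blank otherwise. Proposition 1 applies with $\eta=k^{-1/2}$.

The Gaussian counterpart has means $\sqrt{\Lambda\Delta\mathcal Q}\,\alpha$. Apart from one coordinate of pure noise, it is the increment of the diffusion over a slot, divided by $\sqrt\Delta$. Let $\Pi_\Delta$ and $\widetilde\Pi_\Delta$ be the values of the two slot models, with discount factor $e^{-r\Delta}$ per slot.

Discounting is equivalent to paying the reward only if the DM stops within an independent number $n$ of slots, where $\mathbb P(n\ge i)=e^{-r\Delta i}$. Then $\mathbb E[\gamma n]\le kS$. Choose $j\le CL(kS)$ with $(7/8)^jkS\le d$. Translate policies in each direction and average (2) over $n$. That bound is increasing and concave in $\nu$, so
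$$
|\Pi_\Delta-\widetilde\Pi_\Delta|\le C\sqrt{d/k}\;L(kS)^{3/2}+C\sqrt{S/k}.
$$

As $\Delta\to0$, $\widetilde\Pi_\Delta\to\widetilde\Pi$ by definition. Eliminating blanks from the Bellman equation shows that $\Pi_\Delta$ is the value with discount factor
$$
\beta_\Delta=\frac{\gamma e^{-r\Delta}}{1-(1-\gamma)e^{-r\Delta}}
$$
per observation. Since $\beta_\Delta\to\beta<1$, we have $\sup_i|\beta_\Delta^i-\beta^i|\to0$. Hence $\Pi_\Delta\to\Pi^k$. $\Box$

### Proof of Lemma 1

Let $\mathcal K=\{x:\langle x,v\rangle\le N(v)\text{ for all }v\}$. This is a compact convex subset of the unit ball. It contains zero and has support function $N$. Define
$$
f_0(y)=\max_{x\in\mathcal K}\big\{\langle x,y\rangle-\tfrac12|x|^2\big\}.
$$
Then $f_0\le N$, the function $f_0$ is convex, and $\nabla f_0$ is the Euclidean projection onto $\mathcal K$. For $|y|\le1$, choose $x\in\mathcal K$ with $\langle x,y\rangle=N(y)$. Testing the point $N(y)x\in\mathcal K$ gives $f_0(y)\ge N(y)^2/2$.

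Put $\sigma=\delta/\sqrt h$ and smooth twice:
$$
f_1(y)=\mathbb Ef_0(y+\sigma g),\qquad f(y)=\mathbb Ef_1(y+\sigma g).
$$
Jensen's inequality and the triangle inequality give $f_0\le f\le N+\sqrt2\,\delta$.

Let $H=\nabla^2f_1$. The projection is 1-Lipschitz, so $0\preceq H\preceq I$. Gaussian integration by parts gives, for every $z$,
$$
\operatorname{tr}H(z)=\sigma^{-1}\mathbb E\langle g,\nabla f_0(z+\sigma g)\rangle\le\sigma^{-1}\mathbb EN(g)\le h/\delta .
$$

Define $N'(v)^2=\sup_{|y|\le1}v^\top\nabla^2f(y)v$. This is a seminorm bounded by $|v|$. The divergence of $N(y,\sigma^2I)$ from $N(0,\sigma^2I)$ is $|y|^2/(2\sigma^2)$. Apply the variational inequality for relative entropy to the function $z\mapsto v^\top H(z)v/4$. It gives
$$
N'(v)^2\le\frac2{\sigma^2}+4\log\mathbb E\exp\big(v^\top H(\sigma g)v/4\big).
$$
For a standard Gaussian $v$ and a fixed matrix $0\preceq H\preceq I$,
$$
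\mathbb Ee^{v^\top Hv/4}=\det(I-H/2)^{-1/2}\le e^{\operatorname{tr}H/2}.
$$
Averaging over $v$ and using Jensen's inequality, we obtain $\mathbb EN'(v)^2\le2h/\delta^2+2h/\delta\le4h/\delta^2$. $\Box$

### Proof of Proposition 2

Write $\circ$ for the coordinatewise product, and let $\xi\in\{\pm1\}^q$ be uniform. We use three facts about seminorms in $\mathcal N(h)$.

(a) The maximum of $l$ of them lies in $\mathcal N(C(h+\log l))$. This follows from Gaussian concentration for 1-Lipschitz functions.

(b) If $\|b\|_\infty\le1$, then $N(b\circ\cdot)\in\mathcal N(h)$. Indeed, $\mathbb EN(b\circ g)^2$ is convex in $b$ and takes the same value at all sign vectors.

(c) $\mathbb EN(\xi)\le\sqrt{\pi h/2}$, by Jensen's inequality conditional on the signs of $g$.

**Step 1: Symmetrization.** Discard rewards collected after more than $n$ observations, and put $T=n/k$. This changes each $\mathcal R^\pi(\theta)$ by at most $\beta^n\le e^{-T/(1+S)}$. It now suffices to consider the finitely many deterministic policies with $n$ rounds. For the truncated rewards, symmetrization bounds the quantity of interest by
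$$
2\,\mathbb E\max_\pi\Big|\frac1q\sum_{i=1}^q\xi_i\mathcal R^\pi(\theta_i)\Big|. \tag{8}
$$

Fix the sample $\theta_1,\dots,\theta_q$. For each $\xi$, choose a maximizing policy, and let it continue experimenting arbitrarily after it stops. Run it under the reference law, as follows. Draw independent outcomes $x_{t,\mathcal E}\sim\mathcal Q(\cdot,\mathcal E)$ for all $t$ and $\mathcal E$, and in round $t$ reveal the one belonging to the chosen experiment $\mathcal E_t$.

Let $b_{t,\mathcal E}=(\alpha(x_{t,\mathcal E},\mathcal E,\theta_i))_{i\le q}$, and define
$$
y_0=\xi/\sqrt q,\qquad y_t=y_{t-1}+k^{-1/2}\,b_{t,\mathcal E_t}\circ y_{t-1}.
$$
This is a martingale with $\mathbb E|y_n|^2\le e^T$. Its $i$th coordinate is $\xi_i/\sqrt q$ times the likelihood ratio of $\theta_i$ to the reference law. By a change of measure, the expected maximum in (8), given the sample, is at most $\mathbb EN_0(y_n)$, where
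$$
N_0(y)=\max_{a\in\mathscr A}\Big|q^{-1/2}\sum_i\mathcal R(a,\theta_i)y_i\Big|.
$$
By (a), $N_0\in\mathcal N(h_0)$ for some $h_0$ with $D\le h_0\le CD$.

**Step 2: A recursion over seminorms.** Fix $M\ge2$. Stop $y_t$ when its norm first exceeds $M/2$, and divide by $M$. The resulting martingale $z_t$ stays in the unit ball. By Doob's inequality, it is stopped with probability at most $4e^T/M^2$. Define
$$
F_t(h)=\sup_{N\in\mathcal N(h)}\mathbb EN(z_t)^2\le1 .
$$
The Cauchy–Schwarz inequality gives
$$
\mathbb EN_0(y_n)\le M\sqrt{F_n(h_0)}+2e^T/M. \tag{9}
$$

Let $h\ge D$ and $N\in\mathcal N(h)$. Take $f$ and $N'$ from Lemma 1. Taylor's formula and the martingale property give
$$
\mathbb Ef(z_t)-\mathbb Ef(z_{t-1})\le\tfrac12\mathbb EN'(z_t-z_{t-1})^2\le\frac1{2k}\,\mathbb EN''_t(z_{t-1})^2,
$$
where
$$
N''_t(v)=\max_{\mathcal E\in\mathscr E}N'(b_{t,\mathcal E}\circ v).
$$
The random seminorm $N''_t$ depends only on the draws for round $t$, so it is independent of $z_{t-1}$. By (a), (b) and $\log|\mathscr E|\le h$, it lies in $\mathcal N(C_1h/\delta^2)$ for an absolute constant $C_1\ge1$.

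Sum over rounds, and use (c) to bound $\mathbb Ef(z_0)$. We obtain
$$
F_t(h)\le3\big(\delta+\sqrt{h/q}\big)+\frac1k\sum_{t'<t}F_{t'}(C_1h/\delta^2). \tag{10}
$$

**Step 3: Iteration.** Iterate (10) $J$ times. Since $F\le1$ and $\binom ni k^{-i}\le T^i/i!$,
$$
F_n(h_0)\le3e^T\Big(\delta+\sqrt{h_0/q}\,(C_1/\delta^2)^{J/2}\Big)+\frac{T^J}{J!}.
$$
Choose $J=\lfloor c\sqrt{\log(q/D)}\rfloor$ and $\delta=e^{-J}$. For small enough $c$, the second term in parentheses is at most $Ce^{-J}$. Also $T^J/J!\le e^{eT-J}$. Hence
$$
F_n(h_0)\le\bar F:=\min\{1,Ce^{eT-J}\},
$$
whatever the value of $M$.

Take $M=2\bar F^{-1/4}$ in (9). Then (8) is at most $Ce^{2T-J/4}$. Finally choose $n=\lceil kJ/16\rceil$ and add the truncation error $2e^{-T/(1+S)}$. $\Box$

### Proof of Theorem 4

Put $b=\sqrt{n/k}$ and $d_0=K_1n$, where $K_1\ge2$ is a large absolute integer. The constants $C$ in the estimates of values below do not depend on $K_1$.

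**The hypotheses.** Draw $400d_0$ independent uniform vectors $\theta_i\in\{\pm1\}^{d_0}$. For a unit vector $z$, the second and fourth moments give $\mathbb E|\langle\theta_i,z\rangle|\ge1/\sqrt3$. By symmetrization and contraction, the expected supremum over unit $z$ of the deviation of the empirical mean of $|\langle\theta_i,z\rangle|$ from its expectation is at most $4/\sqrt{400}$. So for some realization, the empirical mean is at least $|z|/3$ for all $z$.

Let $p$ be uniform on the labeled vectors $\pm\theta_i$, and write $\mathbb E_p$ for the average over hypotheses. The convex set $\{\mathbb E_p[R(\theta)\theta]:|R|\le1\}$ has support function $\mathbb E_p|\langle\theta,z\rangle|$. It therefore contains the ball of radius $1/3$.

Let $\mathcal V$ be the set of vectors with exactly $n$ nonzero coordinates, each equal to $\pm n^{-1/2}$. Then $|\mathcal V|\le3^{d_0}$. For each $v\in\mathcal V$, choose a function $|R_v|\le1$ with $\mathbb E_p[R_v\theta]=v/3$. Replacing it by its odd part, we also have $\mathbb E_pR_v=0$. By Hölder's inequality,
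$$
N(z):=\max_{v\in\mathcal V}\langle v,z\rangle\le n^{1/4}\|z\|_4 .
$$

**The basic experiment.** Let $\gamma=n/(kS)$. Under the reference law, $\mathcal E_0$ yields a blank with probability $1-\gamma$, and otherwise a uniform pair $(i,\sigma)\in\{1,\dots,d_0\}\times\{\pm1\}$. Set $\alpha=0$ for the blank. For $(i,\sigma)$, let $\alpha$ be $\sigma$ times the $i$th coordinate of $\theta$.

Nonblank outcomes arrive at rate $nr$ under every hypothesis. Waiting for $n$ of them costs an expected discount factor $(n/(n+1))^n\ge1/e$, independently of their values.

Let $X$ be the sum of the signed coordinate vectors of these $n$ outcomes. Each outcome is alone in its coordinate with probability at least $1-n/d_0$. So under the reference law, $\mathbb EN(X)=\mathbb E\|X\|_1/\sqrt n\ge\sqrt n/2$.

The likelihood ratio $Z(\theta)$ equals $1+\langle\theta,X\rangle/\sqrt k$ plus a remainder with second moment at most $e^{b^2}-1-b^2\le b^4$. If $v$ maximizes $\langle v,X\rangle$, it follows that
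$$
\mathbb E\,\mathbb E_p[ZR_v]\ge b/6-b^2. \tag{11}
$$

**Bounds for the diffusion.** We work under the zero-drift law. In both examples below, the likelihood ratio $Z_t$ is the stochastic exponential of a martingale $M_t$ with $d[M]_t\le b^2r\,dt$. Experiment $\mathcal E_0$ contributes $M^0_t=\langle\theta,X_t\rangle/\sqrt k$. Here $X_t$ moves as a Brownian motion with covariance rate $(nr/d_0)I$ while $\mathcal E_0$ is in use, and is constant otherwise. Under any policy, $\mathbb E\|X_t\|_4^4\le3d_0(nrt/d_0)^2$, so
$$
\mathbb EN(X_t)^2/k\le b^2\,rt\,\sqrt{3/K_1}. \tag{12}
$$

The process $G_t=\max\{0,\max_a\mathbb E_p[Z_t\mathcal R(a,\cdot)]\}$ is a nonnegative submartingale. Let $\tau_r$ be an independent exponential time of rate $r$. Optional sampling shows that $\widetilde\Pi(p)$ is at most the supremum of $\mathbb EG_{\tau_r}$ over experimentation policies.

Iterate $Z=1+\int Z\,dM$ and use the Itô isometry. For $b\le1/2$, this gives at time $\tau_r$
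$$
\|Z-1-M\|_{L^2}\le Cb^2,\qquad\Big\|Z-1-M-\int M\,dM\Big\|_{L^2}\le Cb^3. \tag{13}
$$

**Part (a).** Use only $\mathcal E_0$, with actions $v\in\mathcal V$ and rewards $R_v$. By (11), (12) and (13),
$$
\Pi^k(p)\ge e^{-1}(b/6-b^2),\qquad\widetilde\Pi(p)\le CK_1^{-1/4}b+Cb^2 .
$$
Choose $K_1$ large, and then require $b$ to be small. The difference is at least $cb$.

**Part (b).** Add to the hypothesis an independent uniform sign $\phi$, and include it in $p$. The two actions have rewards $\phi$ and $-\phi$. The menu consists of $\mathcal E_0$ and one experiment $\mathcal E_v$ for each $v\in\mathcal V$. Under the reference law, $\mathcal E_v$ yields a blank with probability $1-\gamma$ and otherwise a uniform sign $\sigma$, for which $\alpha=\sigma\phi R_v(\theta)$.

In problem $k$, collect $n$ nonblank outcomes from $\mathcal E_0$ and choose $v$ as in (11). Then collect $n$ nonblank outcomes from $\mathcal E_v$, and guess that $\phi$ is the sign of their sum $\Sigma$.

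The part of the second likelihood ratio that is odd in $\phi$ equals $\phi R_v\Sigma/\sqrt k$, up to a remainder of conditional $L^2$ norm at most $b^3$. Since $\mathbb E|\Sigma|\ge\sqrt{n/3}$,
$$
\Pi^k(p)\ge e^{-2}\Big(\frac{b^2}{6\sqrt3}-Cb^3\Big).
$$

In the diffusion problem, $M=M^0+\phi M^1$, where $M^1_t=b\sqrt r\int_0^tR_{v_s}(\theta)\,dW_s$. The integral runs over the times at which some $\mathcal E_{v_s}$ is in use. Since $\mathbb E_pM^1=0$, (13) shows that at time $\tau_r$
$$
\mathbb E_p[\phi Z]=\mathbb E_p\!\int M^0\,dM^1+\mathbb E_p\!\int M^1\,dM^0
$$
up to an $L^2$ error of $Cb^3$.

At time $t$, the first term equals
$$
\frac{b\sqrt r}{3\sqrt k}\int_0^t\langle v_s,X_s\rangle\,dW_s .
$$
By (12), its second moment is at most $Cb^4(rt)^2/\sqrt{K_1}$.

The second term equals $k^{-1/2}\int_0^t\langle V_s,dX_s\rangle$, where
$$
V_t=\mathbb E_p[M^1_t\theta]=\frac{b\sqrt r}3\int_0^tv_s\,dW_s .
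$$
Since $\mathbb E|V_s|^2\le b^2rs$, its second moment is at most $b^4(rt)^2/d_0$.

As $G_t=|\mathbb E_p[\phi Z_t]|$, averaging over $\tau_r$ gives
$$
\widetilde\Pi(p)\le CK_1^{-1/4}b^2+Cb^3 .
$$
For $K_1$ large and $b$ small, the difference between the two values is at least $cb^2$. Both examples have at most $1600K_1n$ hypotheses, and $|\mathcal V|+1\le e^{2K_1n}$. $\Box$
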